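\documentclass[letterpaper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{times}
\usepackage[round]{natbib}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage{algorithm,algorithmic}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\newcommand{\E}{\mathbb{E}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\val}{\mathrm{val}}
\newcommand{\bx}{\mathrm{box}}
\newcommand{\Inf}{\mathrm{Inf}}

\title{Optimal Approximation of Max-Cut and Other Local Submodular\\ Objectives under Matroid and Knapsack Constraints}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Many submodular objectives that are maximized under matroid and knapsack constraints, such as graph cuts, are explicit sums of terms on a few elements each. Under a cardinality constraint, semidefinite programming approximates max-cut within a factor of $1.17$, while under a matroid the best known factor is $2$. In this paper, we prove that $2$ is optimal, assuming the Unique Games Conjecture. More generally, we determine the approximation threshold for \emph{every} finite family of submodular terms under a matroid and any fixed number of knapsacks. A new algorithm, SEED, attains the threshold, even in the presence of further matroids with large capacities. The matching hardness comes from a transversal matroid that accepts dictatorships and caps every function of low influence. The threshold is $2$ for directed and undirected cuts, $4/3$ for vertex coverage, and the correlation gap for every monotone family. Without the conjecture, we prove that max-cut under a matroid is NP-hard to approximate within $3/2-\epsilon$. Finally, we show that the factor $2$ can be beaten for all partition matroids.
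\end{abstract}

\section{Introduction}

Choosing a subset of large submodular value is a basic task in summarization, recommendation and network analysis. The choice is usually limited by matroids, which restrict how elements can be combined, and by knapsacks, which restrict their cost. The main theoretical question is which approximation ratio can be achieved in polynomial time. All ratios in this paper are at least $1$.

For a monotone objective given by a value oracle, a matroid allows the ratio $e/(e-1)$ \citep{ccpv}. This is optimal \citep{feige}, and a fixed number of knapsacks adds only $\epsilon$ \citep{cvz}. The oracle threshold for non-monotone objectives is the subject of a recent preprint \citep{threshold}. For $k$ matroids the ratio must grow linearly in $k$ \citep{lst}, and the leading constant has lately been improved several times \citep{fw,st,settling}. For $k$ matroids together with $m$ knapsacks, \citet{gbq} gave the fast algorithm SPROUT, with ratio $(1+\epsilon)(k+m+3+2\sqrt{m+1})$.

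However, the objectives to which such algorithms are applied are often not black boxes. Both experiments of \citet{gbq} maximize the cut function of a known graph. One is weighted max-cut itself, and the objective of the other, movie recommendation, simplifies to $\sum_{i\notin S,j\in S}s_{i,j}/n$. Oracle lower bounds say nothing about such functions, and semidefinite programming can do far better on them. Unconstrained max-cut has a $1.139$-approximation \citep{gw}. This is optimal under the Unique Games Conjecture (UGC) \citep{kkmo}, and a proof of NP-hardness has been announced \citep{openai}. A ratio of about $1.17$ is possible with one cardinality constraint \citep{rt} or a constant number of them \citep{mpv}. For a general matroid, the best known ratio is $2$, obtained by linear programming and pipage rounding \citep{as,ccpv,mpv}. The picture for vertex coverage is similar, with about $1.08$ for a cardinality constraint \citep{man,aus} and $4/3$ for a matroid. The strongest hardness results that we know for matroids are those inherited from cardinality constraints \citep{aus}.

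In this paper, we close these gaps, and we do so for all submodular objectives of bounded arity at once. Let $\Gamma$ be a finite family of non-negative submodular functions on $r$ bits, and let the objective be a weighted sum of terms from $\Gamma$. We define a constant $\Lambda_\Gamma$, in which no matroid or knapsack appears, and prove the following.
\begin{itemize}
\item An algorithm combining SEmidefinite programming, Enumeration and Dependent rounding, called SEED, has ratio $\Lambda_\Gamma+\epsilon$ under an arbitrary matroid, a fixed number of knapsacks, and a fixed number of further matroids with large capacities (Theorem~\ref{thm:alg}).
\item Under the UGC, the ratio $\Lambda_\Gamma-\epsilon$ is NP-hard to achieve, already for one explicit transversal matroid and no knapsack (Theorem~\ref{thm:hard}).
\item $\Lambda_\Gamma$ equals $2$ for cuts and directed cuts, and equals the correlation gap for every monotone family. When the solution must be a base of the matroid, the correlation gap is the threshold for every family (Theorem~\ref{thm:values}).
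\end{itemize}
Table~\ref{tab} summarizes the comparison. We also obtain weaker hardness factors without the UGC (Theorem~\ref{thm:np}), and show that partition matroids, with any number of parts, admit a ratio below $2$ for max-cut (Theorem~\ref{thm:part}).

\begin{table}[t]
\centering
\begin{tabular}{c|c|c|c}
Objective & Known ratio & Known hardness & Threshold (this paper)\\ \hline
Max-cut & $2$ & $\approx1.17$ & $2$\\
Vertex coverage & $4/3$ & $\approx1.08$ & $4/3$\\
Coverage, frequency $r$ & $(1-(1-1/r)^r)^{-1}$ & tight as $r\to\infty$ & $(1-(1-1/r)^r)^{-1}$\\
Any finite family $\Gamma$ & -- & -- & $\Lambda_\Gamma$
\end{tabular}
\caption{Approximability under a matroid. The thresholds assume the UGC and are unchanged by a fixed number of knapsacks.}
\label{tab}
\end{table}

The main new idea is a matroid on the Boolean cube. A set is independent if it can be spread out to uniform density by moving each point along at most one edge. A dictatorship can be spread in this way, because every point lies on its boundary. A majority cannot, because most points are far from its boundary. Majority-like functions are exactly what semidefinite rounding produces, so the matroid removes its advantage.

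The surrounding framework comes from earlier work. The reduction follows \citet{kkmo} and \citet{rag}, whose theorem for unconstrained problems is the model for ours; see \citet{gl} for cardinality constraints. Vertex boundaries were used in a hardness proof for a different problem by \citet{lrv}. The algorithm adapts the variable folding of \citet{rs}, and treats knapsacks as in \citet{kst} and \citet{cvz}. Its running time is a polynomial of large degree, and we report no experiments.

\section{Preliminaries}

Let $\N$ be a ground set of size $n$, and write $f(i|S)=f(S\cup\{i\})-f(S)$. A function $f$ is submodular if $f(i|S)\ge f(i|T)$ whenever $S\subseteq T$ and $i\notin T$. Its multilinear extension $F(y)$ is the expected value of a set containing each $i$ independently with probability $y_i$. We use $P(\M)$ for the convex hull of the independent sets of a matroid $\M$, and $y(S)$ for $\sum_{i\in S}y_i$.

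Throughout, $r\ge2$ and $\Gamma$ is a fixed finite family of nonzero submodular functions $\varphi:\{0,1\}^r\to[0,1]\cap\mathbb Q$.

\begin{definition}[$\Gamma$-Function]
A $\Gamma$-function is given by a list of terms $e$. Each has a rational weight $w_e>0$, a function $\varphi_e\in\Gamma$ and distinct elements $e_1,\dots,e_r\in\N$. Its value is $f(S)=\sum_e w_e\varphi_e(\bm 1_S(e_1),\dots,\bm 1_S(e_r))$. We write $\Phi_e$ for the multilinear extension of $\varphi_e$.
\end{definition}

For example, the terms $X_1\oplus X_2$, $X_1(1-X_2)$ and $X_1\vee\dots\vee X_r$ give cuts, directed cuts and coverage of frequency $r$. Vertex coverage is the case $r=2$ of the last one.

\begin{definition}[$\Gamma$-Maximization under Matroids and Knapsacks]\label{def:problem}
The input is a $\Gamma$-function $f$, matroids $\M_1,\dots,\M_k$ given by independence oracles, and non-negative costs $c_1,\dots,c_m$. A set $S$ is feasible if it is independent in all the matroids and $c_l(S)\le1$ for all $l\in[m]$. The goal is a feasible set of maximum value, denoted $\OPT$.
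\end{definition}

For large $k$, no ratio independent of $k$ is possible in general \citep{lst}. We will assume that all matroids but the first have large capacities, in the following sense.

\begin{definition}[$q$-Fold Matroid]
A matroid is $q$-fold if its independent sets are the unions of $q$ independent sets of some matroid $\M_0$. An example is a partition matroid whose capacities are multiples of $q$.
\end{definition}

The threshold compares a semidefinite relaxation with the best product distribution that raises no marginal.

\begin{definition}[Threshold]\label{def:threshold}
An \emph{$\eta$-relaxed solution} of a $\Gamma$-function consists of a rational vector $x\in(0,1)^{\N}$, unit vectors $(\bm s_i)_{i\in\N}$, and rational distributions $\mu_e$ on $\{0,1\}^r$, such that for all $e$ and $a,b\in[r]$,
\[
\E_{\mu_e}[X_a]=x_{e_a},\qquad |\mathrm{Corr}_{\mu_e}(X_a,X_b)-\langle\bm s_{e_a},\bm s_{e_b}\rangle|\le\eta .
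\]
Let $\val=\sum_e w_e\E_{\mu_e}[\varphi_e]$ and $\bx=\max_{0\le y\le x}F(y)$. Let $\Lambda_\Gamma(\eta)$ be the supremum of $\val/\bx$ over all $\Gamma$-functions and their $\eta$-relaxed solutions, and let $\Lambda_\Gamma=\inf_{\eta>0}\Lambda_\Gamma(\eta)$.
\end{definition}

Since $F$ is multilinear, $\bx$ is attained at a corner, where $y_i\in\{0,x_i\}$ for all $i$. Let $\beta_e$ be the maximum of the single term $\Phi_e$ over the box. A uniformly random corner attains $\beta_e$ with probability at least $2^{-r}$, so
\begin{equation}\label{eq:beta}
\textstyle\sum_e w_e\beta_e\le2^r\,\bx .
\end{equation}
Submodularity gives $\varphi(X)\le\varphi(\bm0)+\sum_aX_a\varphi(\bm1_a)$, where $\bm 1_a$ is the $a$th unit vector. Hence $\E_{\mu_e}[\varphi_e]\le(r+1)\beta_e$, and $\Lambda_\Gamma(\eta)$ is finite.

We will round fractional points with the following result. Its version for $P(\M)$ follows from the version for bases by adding dummy elements.

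\begin{lemma}[Swap rounding, \citealp{cvz}]\label{lem:swap}
Given $y\in P(\M)$, one can sample in polynomial time an independent set $R$ such that $\Pr[i\in R]=y_i$ for all $i$, $\Pr[T\subseteq R]\le\prod_{i\in T}y_i$ for all $T$, and $\E f(R)\ge F(y)$ for every submodular $f$. If $y$ is in the base polytope, then $R$ is a base.
\end{lemma}

A \emph{unique game} is a bipartite graph with sides $V$ and $U$, regular on the side $V$, with a permutation $\pi_{vu}$ of $[L]$ on each edge. A labeling $\ell$ satisfies the edge if $\pi_{vu}(\ell(u))=\ell(v)$. The value of the game is the largest fraction of edges that a labeling satisfies. The UGC \citep{khot}, in the form used by \citet{kkmo}, says that for every $\zeta>0$ there is an $L$ for which it is NP-hard to distinguish value at least $1-\zeta$ from value at most $\zeta$.

\section{SEED Algorithm}

SEED, presented in Algorithm~\ref{alg:seed}, puts all the constraints on the marginals $x$ of a semidefinite relaxation. It then moves to a point $y\le x$, which still satisfies them, and rounds $y$ by Lemma~\ref{lem:swap}.

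Knapsacks are handled by partial enumeration. For a feasible set $A$, let $B_l=1-c_l(A)$, and call $i\notin A$ \emph{large} if $c_l(i)>\gamma B_l$ for some $l$. The relaxation for $A$ has a vector $x$, a matrix $Y$ and distributions $\mu_e$ as its variables:
\begin{equation}\label{eq:sdp}
\begin{aligned}
\max\ &\textstyle\sum_e w_e\E_{\mu_e}[\varphi_e]\\
\text{s.t. }\ &\E_{\mu_e}[X_aX_b]=Y_{e_ae_b}\ \ \forall e,a,b,\qquad Y_{ii}=x_i\ \ \forall i,\qquad Y\succeq xx^{\top},\\
&\textstyle x\in\bigcap_{l}P(\M_l),\qquad x_i=0\text{ for large }i,\qquad\sum_{i\notin A}c_l(i)x_i\le B_l\ \ \forall l .
\end{aligned}
\end{equation}
We write $\Sigma=Y-xx^\top$ and $d_i=\max\{0,f(i|\emptyset)\}$.

\begin{algorithm}[htb]
\caption{SEED}\label{alg:seed}
\textbf{Input:} An instance of the problem in Definition~\ref{def:problem}\\
\textbf{Parameter:} Error parameters $\delta,\eta,\gamma$ and enumeration parameter $C$
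\begin{algorithmic}[1]
\FOR{each feasible $A$ with $|A|\le C$}
\STATE Record $A$, and solve Eq.~\eqref{eq:sdp} to obtain $(x,Y,\mu)$.
\STATE Compute $y\le(1-\delta)x$ by the folding procedure of Lemma~\ref{lem:fold}.
\STATE Sample $R$ from $y$ by swap rounding in $\M_1$.
\STATE For $l=2,\dots,k$, find $D_l\subseteq R$ of minimum weight $d(D_l)$ with $R\setminus D_l$ independent in $\M_l$.
\STATE Record $R'=R\setminus\bigcup_lD_l$ if it is feasible.
\ENDFOR
\RETURN the best recorded set
\end{algorithmic}
\end{algorithm}

\subsection{Theoretical Analysis}

Theorem~\ref{thm:alg} rests on two lemmas, which analyze lines 3 and 5 respectively.

\begin{lemma}\label{lem:fold}
Fix $\eta>0$ and a rational $\delta\in(0,1)$. Given a solution of Eq.~\eqref{eq:sdp} with value $\val$, one can sample in polynomial time a vector $0\le y\le(1-\delta)x$ with
\[
\E F(y)\ge(1-\delta)^{r+2}\,\val/\Lambda_\Gamma(\eta)-\delta\,\OPT .
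\]
\end{lemma}
\begin{proof}
We reduce the instance to $O(\log n)$ variables, losing only a small fraction of the value, and then search exhaustively.

\emph{Marginals.} Let $W$ be the best value of a feasible set of size at most one. If $W=0$ then $\OPT=\val=0$, so assume $W>0$. Put $p_i=1/n$ if $\{i\}$ is feasible. Otherwise $x_i=0$, and we put $p_i=W/(n(W+\sum_ew_e))$. Then $\sum_ip_if(\{i\})\le W\le\OPT$.

Replace each $\mu_e$ by the mixture that follows $\mu_e$ with probability $1-\delta$, and otherwise draws independent bits with means $p_{e_a}$. The new marginals are $x'=(1-\delta)x+\delta p\in(0,1)^{\N}$. The new covariances are entries of\footnote{The ellipsoid method gives a rational solution of Eq.~\eqref{eq:sdp} in which only optimality and $\Sigma\succeq0$ fail, by an exponentially small amount. The first error is negligible, and the diagonal term of $\Sigma'$ absorbs the second.}
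\[
\Sigma'=(1-\delta)\Sigma+\delta\,\mathrm{diag}(p_i(1-p_i))+\delta(1-\delta)(x-p)(x-p)^\top\succeq0 .
\]
Let $\hat x_i$ be the largest power of $1-\delta$ that is at most $x'_i$. There are $O(\log n)$ different values, as $x'_i\ge\delta/n$ for feasible singletons and all other elements share one value.

In every local distribution, keep a $1$ at element $i$ independently with probability $\theta_i=\hat x_i/x'_i\ge1-\delta$. The marginals become $\hat x$, the covariances become $\theta_i\theta_j\Sigma'_{ij}$ for $i\ne j$, and the variances become $\hat x_i(1-\hat x_i)\ge\theta_i^2\Sigma'_{ii}$. This matrix is again positive semidefinite, so normalizing it gives the unit vectors $\bm s_i$ of a $0$-relaxed solution. The terms are non-negative, so its value is at least $(1-\delta)^{r+1}\val$.

\emph{Vectors.} Apply a random Gaussian projection into $\mathbb R^D$ to the $\bm s_i$. It changes each inner product and squared norm by an error of mean square at most $2/D$. Normalize the images and move them to the nearest points $\hat{\bm s}_i$ of a finite net of the sphere. For a large constant $D$ and a fine enough net, any given inner product changes by more than $\eta$ with probability at most $\delta/r^2$. Also give each element an independent uniform color from $[\lceil r^2/\delta\rceil]$.

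Call a term \emph{good} if its elements have distinct colors and all their inner products changed by at most $\eta$. Each term is good with probability at least $1-\delta$.

\emph{Folding.} The type of $i$ consists of $\hat x_i$, $\hat{\bm s}_i$ and its color. There are $O(\log n)$ types. Keep only the good terms and identify elements of equal type. This gives a $\Gamma$-function on the types, with an $\eta$-relaxed solution of expected value at least $(1-\delta)^{r+2}\val$.

Try all $2^{O(\log n)}$ corners of its box, and lift the best one to a vector $\hat y\le\hat x$ on $\N$. By Definition~\ref{def:threshold} and the non-negativity of the discarded terms, $\E F(\hat y)\ge(1-\delta)^{r+2}\val/\Lambda_\Gamma(\eta)$. Finally, let $y_i=\min\{\hat y_i,(1-\delta)x_i\}$. Since $\hat y_i-y_i\le\delta p_i$ and $\partial_iF\le f(\{i\})$, this last step loses at most $\delta\,\OPT$.
\end{proof}

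For independent sampling, a bound of the next kind follows from \citet{alon}. We need it for swap rounding, and give a direct proof.

\begin{lemma}\label{lem:union}
Let $\M$ be $q$-fold with $q\ge3$, let $y\in P(\M)$, and put $\lambda=\sqrt{\ln q/q}$. Suppose that a random set $R$ satisfies $\Pr[T\subseteq R]\le\prod_{i\in T}y_i$ for all $T$. For any weights $d\ge0$, the lightest $D$ with $R\setminus D$ independent satisfies $\E\,d(D)\le5\lambda\sum_id_iy_i$.
\end{lemma}
\begin{proof}
Let $\mathrm{null}(S)=|S|-\mathrm{rank}_{\M}(S)$. The greedy algorithm gives $d(D)=\int_0^\infty\mathrm{null}(R\cap\{i:d_i>t\})\,dt$. The hypotheses are preserved under restriction, so it suffices to show $\E\,\mathrm{null}(R)\le5\lambda y(\N)$.

By the matroid union theorem, $\mathrm{null}(R)$ is the maximum of $|R\cap\mathrm{cl}(J)|-q|J|$ over sets $J\subseteq R$ independent in $\M_0$, where $\mathrm{cl}$ is the closure in $\M_0$. Fix such a $J\subseteq\N$. Expanding $\prod_{i\in\mathrm{cl}(J)\setminus J}(1+(e^\lambda-1)\bm1_R(i))$ and applying the hypothesis to each monomial gives
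\[
\E\big[\bm1_{J\subseteq R}\,e^{\lambda(|R\cap\mathrm{cl}(J)|-q|J|)}\big]\le\Big(\prod_{i\in J}y_i\Big)\exp\big(\lambda(1-q)|J|+(e^\lambda-1)\,y(\mathrm{cl}(J))\big).
\]
We have $e^\lambda-1\le(\lambda-\lambda^2)+2\lambda^2$ and $y(\mathrm{cl}(J))\le\min\{q|J|,y(\N)\}$. So the exponent is at most $(1-\ln q)|J|+2\lambda^2y(\N)$. Summing over $J$ yields
\[
\E\,e^{\lambda\,\mathrm{null}(R)}\le e^{2\lambda^2y(\N)}\prod_i(1+ey_i/q)\le e^{5\lambda^2y(\N)},
\]
and Jensen's inequality completes the proof.
\end{proof}

\begin{theorem}\label{thm:alg}
For all fixed $\Gamma,k,m$ and $\epsilon>0$, there are parameters for SEED and a constant $q_0$ with the following property. If $\M_1$ is arbitrary and $\M_2,\dots,\M_k$ are $q$-fold for some $q\ge q_0$, then SEED runs in polynomial time and returns a feasible set of expected value at least $\OPT/(\Lambda_\Gamma+\epsilon)$. In particular, this holds for every instance with one matroid and $m$ knapsacks.
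\end{theorem}
\begin{proof}
Choose $\eta$ with $\Lambda_\Gamma(\eta)\le\Lambda_\Gamma+\epsilon/2$. For a small $\delta$, let $\gamma=\delta^4/(16(m+1)^3)$ and $C=\lceil(m+1)/(\gamma\delta)\rceil$. These are constants, so the running time is polynomial.

Let $O$ be optimal. If $|O|\le C$, it is recorded. Otherwise, consider the iteration in which $A$ consists of the first $C$ elements of $O$ in greedy order. Then $f(i|A)\le\OPT/C$ for all $i\in O\setminus A$. At most $m/\gamma$ elements of $O$ are large, so removing them loses at most $\delta\,\OPT$. The remaining set is feasible for Eq.~\eqref{eq:sdp}, and hence $\val\ge(1-\delta)\OPT$.

Condition on $y$. Define the loads $Z_l=c_l(R\setminus A)/B_l$. If $B_l=0$, no element outside $A$ with positive cost $c_l$ is sampled, and we take $Z_l=0$. By Lemma~\ref{lem:swap}, $\E Z_l\le1-\delta$ and $\mathrm{Var}(Z_l)\le\gamma$. So $R'$ is infeasible with probability at most $m\gamma/\delta^2$.

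Each element contributes at most $m\gamma\le1/2$ to $\sum_lZ_l$. Packing $R'\setminus A$ greedily into groups of total contribution at most $1$, and adding $R'\cap A$ as one more group, splits $R'$ into at most $Z=2+2\sum_lZ_l$ feasible sets. By subadditivity, $f(R')\le Z\cdot\OPT$. Since $\|Z\|_2\le4(m+1)$, the Cauchy--Schwarz inequality gives
\[
\E[f(R')\bm1_{R'\text{ infeasible}}]\le4(m+1)\frac{\sqrt{m\gamma}}{\delta}\,\OPT\le\delta\,\OPT .
\]

It remains to bound the loss in line 5. Every feasible $S$ has $d(S)\le2^r\OPT$. Indeed, a uniformly random subset of $S$ gives term $e$ the input $\bm1_a$ with probability at least $2^{-r}$ whenever $e_a\in S$, and $d_i\le\sum_{e,a:\,e_a=i}w_e\varphi_e(\bm1_a)$. Together with Lemma~\ref{lem:union}, this gives
\[
\textstyle(1-5k\lambda)\sum_id_iy_i\le\E\,d(R')\le2^r\,\OPT\cdot\E Z\le2^{r+1}(m+1)\OPT .
\]
For large enough $q_0$, it follows that $\E\,d(R\setminus R')\le5k\lambda\sum_id_iy_i\le\delta\,\OPT$. By submodularity, $f(R')\ge f(R)-d(R\setminus R')$.

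Combining these bounds with Lemmas~\ref{lem:swap} and~\ref{lem:fold}, the expected value of the output is at least $\big((1-\delta)^{r+3}/\Lambda_\Gamma(\eta)-3\delta\big)\OPT$. This suffices when $\delta$ is small.
\end{proof}

\section{Matching Hardness}

SEED never raises a marginal, whereas hyperplane rounding raises many marginals from $1/2$ to $1$. We now construct a matroid that forces this restriction.

We use standard notation for the biased cube \citep{od}. For $x\in(0,1)$, let $\nu_x$ be the product measure on $\{0,1\}^L$ with mean $x$ in each coordinate, and let $\sigma^2=x(1-x)$. Expectations, norms and Fourier coefficients $\hat g(S)$ refer to $\nu_x$. The operator $T_\rho$ averages over resampling each coordinate with probability $1-\rho$. Let $D_tg(z)=g(z^{t\to1})-g(z^{t\to0})$ and $\Inf_t(g)=\sigma^2\|D_tg\|_2^2$. Then $D_tT_\rho=\rho T_\rho D_t$ and
\begin{equation}\label{eq:inf}
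\sum_t\Inf_t(T_\rho g)=\sum_S|S|\rho^{2|S|}\hat g(S)^2\le\frac{\|g\|_2^2}{1-\rho}.
\end{equation}

\begin{definition}[Cube Matroid]
Let $x\in(0,1)$ be rational, and let $M$ be a positive integer making all the following counts integral. For each $z\in\{0,1\}^L$, create $M\nu_x(z)$ \emph{elements} and $Mx\,\nu_x(z)$ \emph{slots} at position $z$. A set of elements is independent in $\mathcal C_x$ if its members can be assigned to distinct slots, each within Hamming distance $1$ of its own position.
\end{definition}

This is a transversal matroid. The \emph{density} of a set is the function $g$ giving the fraction of the elements at each position that belong to the set.

\paragraph{The reduction.} Fix $\rho\in(0,1)$, a $\Gamma$-function $f$ on a ground set $\N$ with $\sum_ew_e=1$, and an $\eta$-relaxed solution of $f$. These are constants of the reduction. Given a unique game, let $\M^*$ be the direct sum of one block $\mathcal C_{x_i}$ for each pair $(u,i)\in U\times\N$. Let $f^*$ be the $\Gamma$-function whose terms are generated as follows, with weights equal to their probabilities.
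\begin{enumerate}
\item Choose a uniform $v\in V$, independent uniform neighbors $u_1,\dots,u_r$ of $v$, and a term $e$ with probability $w_e$.
\item Draw $z^1,\dots,z^r\in\{0,1\}^L$ by sampling $(z^1_t,\dots,z^r_t)$ from $\mu_e$ independently for each $t$.
\item Obtain $\tilde z^a$ from $z^a$ by independently resampling each bit, with probability $1-\rho^2$, from its marginal.
\item For each $a$, take a uniform element of block $(u_a,e_a)$ at position $\tilde z^a\circ\pi_{vu_a}$, where $(z\circ\pi)_t=z_{\pi(t)}$. Apply $\varphi_e$ to these $r$ elements.
\end{enumerate}
The $r$ elements are distinct because the $e_a$ are. For fixed $L$, the construction takes polynomial time.

\subsection{Theoretical Analysis}

The first lemma contains the two properties of the cube matroid on which the proof depends.

\begin{lemma}\label{lem:cube}
For $h:\{0,1\}^L\to\mathbb R_{\ge0}$, let $h^*(z)$ be the maximum of $h$ within distance $1$ of $z$.
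\begin{enumerate}
\item[(a)] For each $t$, the set of all elements at positions with $z_t=1$ is a base of $\mathcal C_x$, of size $Mx$. The density $g$ of any independent set satisfies
\begin{equation}\label{eq:transport}
\E[gh]\le x\,\E[h^*]\qquad\text{for all }h\ge0 .
\end{equation}
\item[(b)] For all $x,\rho\in(0,1)$ and $\kappa>0$ there is $\tau>0$, independent of $L$, such that the following holds. If $g:\{0,1\}^L\to[0,1]$ satisfies Eq.~\eqref{eq:transport} and $\max_t\Inf_t(T_\rho g)\le\tau$, then $\|(T_\rho g-x)_+\|_2\le\kappa$.
\end{enumerate}
\end{lemma}
\begin{proof}
(a) Pair the positions $z^0,z^1$ that differ only in coordinate $t$. Since $\nu_x(z^1)=x(\nu_x(z^0)+\nu_x(z^1))$, the elements at $z^1$ exactly fill the slots at $z^0$ and $z^1$. All $Mx$ slots are used, so the set is a base. Next, if an element at $z$ is assigned to a slot at $z'$, then $h(z)\le h^*(z')$. Summing over an independent set gives $M\,\E[gh]\le Mx\,\E[h^*]$.

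(b) Let $s=(T_\rho g-x)_+$ and $h=T_\rho s\ge0$. As $T_\rho$ is self-adjoint and preserves constants, Eq.~\eqref{eq:transport} gives
\[
\|s\|_2^2=\E[(T_\rho g-x)s]=\E[(g-x)h]\le x\,\E[h^*-h]\le\E\max_t|D_th| .
\]
The hypercontractive inequality \citep[Chapter 10]{od} states that $\|T_\rho\phi\|_p\le\|\phi\|_2$ for all $\phi$, provided that $p>2$ and $\rho\le(p-1)^{-1/2}\min\{x,1-x\}^{1/2-1/p}$. This holds for some $p=p(x,\rho)>2$. Also, $|D_ts|\le|D_tT_\rho g|$ pointwise. Hence
\[
\|D_th\|_p\le\|T_\rho D_ts\|_p\le\|D_ts\|_2\le\sigma^{-1}\Inf_t(T_\rho g)^{1/2}.
\]
Using Eq.~\eqref{eq:inf}, we conclude that
\[
\|s\|_2^2\le\Big(\sum_t\|D_th\|_p^p\Big)^{1/p}\le\frac1\sigma\Big(\frac{\tau^{p/2-1}}{1-\rho}\Big)^{1/p},
\]
which tends to $0$ with $\tau$.
\end{proof}

For general families we also use the invariance principle, in the following qualitative form.

\begin{lemma}[\citealp{mossel,im}]\label{lem:inv}
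Let $\mu$ be a distribution on $\{0,1\}^r$ with marginals $x_1,\dots,x_r\in(0,1)$, let $\Psi:\mathbb R^r\to\mathbb R$ be Lipschitz, and let $\rho\in(0,1)$ and $\kappa>0$. There is $\tau>0$ such that the following holds for every $L$. Suppose that each $g_a:\{0,1\}^L\to[0,1]$ has all influences at most $\tau$ under $\nu_{x_a}$, and put $Q_a(\xi)=\sum_S\rho^{|S|}\hat g_a(S)\prod_{t\in S}\xi_t$. Then
\[
\big|\E\Psi\big((T_\rho g_a(z^a))_a\big)-\E\Psi\big((Q_a(G^a))_a\big)\big|\le\kappa .
\]
Here, independently for each $t$, $(z^a_t)_a$ has law $\mu$, and $(G^a_t)_a$ is a centered Gaussian vector whose covariance is the correlation matrix of $\mu$.
\end{lemma}

\begin{lemma}\label{lem:sound}
For every $\omega>0$ there is $\zeta>0$, independent of $L$, such that if the game has value at most $\zeta$, then every independent set $S$ of $\M^*$ satisfies
\[
f^*(S)\le\Big(1+\frac{r^22^r\eta}{1-\rho}\Big)\bx+\omega .
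\]
If $S$ is a base, then moreover $f^*(S)\le F(x)+\omega$.
\end{lemma}
\begin{proof}
Let $g_{u,i}$ be the density of $S$ in block $(u,i)$, and define $g_{v,i}(z)=\E_{u\sim v}\,g_{u,i}(z\circ\pi_{vu})$. Condition~\eqref{eq:transport} is preserved by permuting coordinates and by averaging, so $g_{v,i}$ satisfies it with $x=x_i$. After $v$, $e$ and $z^1,\dots,z^r$ are fixed, the $r$ elements of a term are chosen independently. Thus
\[
f^*(S)=\E_v[H_v],\qquad H_v=\sum_ew_e\,\E_z\,\Phi_e\big((T_{\rho^2}g_{v,e_a}(z^a))_a\big)\in[0,1].
\]
Let $\kappa=\omega/(4r)$, and take $\tau$ small enough for Lemma~\ref{lem:cube}(b) at every $x_i$ and for the finitely many applications of Lemma~\ref{lem:inv} below. Call $v$ \emph{influential} if $\Inf_t(T_\rho g_{v,i})>\tau$ for some $i$ and $t$.

\emph{Few vertices are influential.} Label each influential $v$ with such a $t$. Influence is convex and at most $1$, so at least a $\tau/2$ fraction of the neighbors $u$ of $v$ have $\Inf_{\pi_{vu}^{-1}(t)}(T_\rho g_{u,i})\ge\tau/2$. Label each $u$ with a uniformly random coordinate having influence at least $\tau/2$ on some $T_\rho g_{u,i}$, if there is one. By Eq.~\eqref{eq:inf}, there are at most $2|\N|/(\tau(1-\rho))$ candidates. Thus an expected fraction of at least $\tau^2(1-\rho)/(4|\N|)$ of the edges at each influential vertex is satisfied. For small $\zeta$, at most an $\omega/2$ fraction of $V$ is therefore influential.

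From now on, fix a vertex $v$ that is not influential. It suffices to prove the claimed bounds for $H_v$, with $\omega/2$ in place of $\omega$.

\emph{Capping.} Let $\bar g_i=\min\{T_\rho g_{v,i},x_i\}$. Its influences are at most $\tau$, and Lemma~\ref{lem:cube}(b) gives $\|T_{\rho^2}g_{v,i}-T_\rho\bar g_i\|_1\le\kappa$. Each $\Phi_e$ is $1$-Lipschitz in each coordinate, so
\begin{equation}\label{eq:cap}
H_v\le\sum_ew_e\,\E_z\,\Phi_e\big((T_\rho\bar g_{e_a}(z^a))_a\big)+r\kappa,\qquad\text{where }0\le T_\rho\bar g_i\le x_i .
\end{equation}
If $f$ has a single term, this already gives $H_v\le\bx+r\kappa$. That case covers max-cut and all monotone families.

\emph{Passing to Gaussians.} Let $Q_i$ be the polynomial of Lemma~\ref{lem:inv} for $\bar g_i$, and let $\psi_i$ be $Q_i$ clipped to $[0,x_i]$. Apply that lemma to each term, with $\Psi$ equal to $\Phi_e$ composed with the clippings. It replaces each expectation in Eq.~\eqref{eq:cap} by $\E\,\Phi_e((\psi_{e_a}(G^a))_a)$, at a cost of at most $\kappa$.

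We next move the correlation matrix of these Gaussians linearly from that of $\mu_e$ to $(\langle\bm s_{e_a},\bm s_{e_b}\rangle)_{a,b}$. The difference $\Delta$ has zero diagonal and entries of absolute value at most $\eta$. By the Gaussian interpolation formula, the derivative of the expectation along this segment is
\[
\sum_{a<b}\Delta_{ab}\,\E\big[\partial_a\partial_b\Phi_e\cdot\langle\nabla\psi_{e_a}(G^a),\nabla\psi_{e_b}(G^b)\rangle\big].
\]
Formally, we apply the formula to smooth $1$-Lipschitz approximations of the clippings with values in $[0,x_i]$, and pass to the limit in the resulting bound.

On the box, $x_{e_a}x_{e_b}\partial_a\partial_b\Phi_e$ is an alternating sum of four values in $[0,\beta_e]$, so its absolute value is at most $2\beta_e$. By Eq.~\eqref{eq:inf} and $0\le\bar g_i\le x_i$, we have $\E\|\nabla\psi_i\|^2\le\E\|\nabla Q_i\|^2\le x_i^2/(1-\rho)$. By Cauchy--Schwarz, the expectation therefore changes by at most $r^2\eta\beta_e/(1-\rho)$.

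The new Gaussians of all terms can be realized together. Take independent standard Gaussian vectors $\bm\xi_1,\dots,\bm\xi_L$, and put $y_i=\psi_i((\langle\bm s_i,\bm\xi_t\rangle)_t)$. Then $0\le y\le x$ always, so $\E F(y)\le\bx$. With Eq.~\eqref{eq:beta}, we obtain
\[
H_v\le\bx+\frac{r^22^r\eta}{1-\rho}\,\bx+(r+1)\kappa ,
\]
and $(r+1)\kappa\le\omega/2$.

\emph{Bases.} If $S$ is a base, then $\E\,g_{v,i}=x_i$ by Lemma~\ref{lem:cube}(a). Hence $\|T_\rho g_{v,i}-x_i\|_1=2\|(T_\rho g_{v,i}-x_i)_+\|_1\le2\kappa$, and $H_v\le F(x)+2r\kappa=F(x)+\omega/2$.
\end{proof}

\begin{theorem}\label{thm:hard}
Assume the UGC. For every $\Gamma$ and $\epsilon>0$, the problem in Definition~\ref{def:problem} is NP-hard to approximate within $\Lambda_\Gamma-\epsilon$. This holds even when $k=1$, $m=0$, and the matroid is a direct sum of explicit transversal matroids of constant size.
\end{theorem}
\begin{proof}
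Suppose that a labeling $\ell$ satisfies a $1-\zeta$ fraction of the edges. In each block $(u,i)$, take all elements at positions with $z_{\ell(u)}=1$. This is a base $S_\ell$ by Lemma~\ref{lem:cube}(a). With probability at least $(1-r\zeta)\rho^{2r}$, all the edges $vu_a$ are satisfied and no bit $z^a_{\ell(v)}$ is resampled. This event is independent of $e$ and the $z^a$, and when it occurs, the input to $\varphi_e$ has law $\mu_e$. Hence
\[
f^*(S_\ell)\ge(1-r\zeta)\rho^{2r}\,\val .
\]
Now choose the constants in the following order. Take $\rho$ close to $1$, and then $\eta>0$ with $r^22^r\eta/(1-\rho)$ close to $0$. Since $\Lambda_\Gamma(\eta)\ge\Lambda_\Gamma$, there is an $\eta$-relaxed solution with $\val/\bx\ge\Lambda_\Gamma-\epsilon/2$. Take $\omega$ small compared with its $\bx$, then $\zeta$ small enough for Lemma~\ref{lem:sound} and the bound above, and finally $L$ from the UGC. The optima in the two cases then differ by a factor greater than $\Lambda_\Gamma-\epsilon$.
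\end{proof}

Adding free matroids and zero costs extends Theorem~\ref{thm:hard} to all the settings of Theorem~\ref{thm:alg}. Thus SEED is optimal among randomized polynomial-time algorithms, assuming the UGC and $\mathrm{NP}\not\subseteq\mathrm{BPP}$.

\section{Applications}

We first evaluate the threshold. The \emph{correlation gap} $K_\Gamma$ is the supremum of $\E_\mu[\varphi]/\Phi(x)$, where $\varphi\in\Gamma$ has multilinear extension $\Phi$, and $\mu$ is a rational distribution with marginals $x\in(0,1)^r$. When it is finite, continuity gives $\E_\mu[\varphi]\le K_\Gamma\Phi(x)$ for all distributions $\mu$. The upper bounds below are the usual termwise estimates of pipage rounding \citep{as,ccpv}. What is new is that they cannot be improved.

\begin{theorem}\label{thm:values}
\begin{enumerate}
\item[(a)] For cuts and for directed cuts, $\Lambda_\Gamma=2$.
\item[(b)] If all functions in $\Gamma$ are monotone, then $\Lambda_\Gamma=K_\Gamma$. For coverage of frequency $r$, this is $(1-(1-1/r)^r)^{-1}$.
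\item[(c)] For every $\Gamma$, maximizing a $\Gamma$-function over the bases of a matroid has a $K_\Gamma$-approximation if $K_\Gamma<\infty$. Under the UGC, every constant ratio below $K_\Gamma$ is NP-hard to achieve. For cuts, $K_\Gamma=2$.
\end{enumerate}
\end{theorem}
\begin{proof}
A correlation matrix is positive semidefinite. So a single term, with any $\mu$ as in the definition of $K_\Gamma$, gives a $0$-relaxed solution.

(a) Let $y_i=\min\{x_i,1/2\}$. An arc $(i,j)$ has relaxed value at most $\min\{x_i,1-x_j\}$. Its value $y_i(1-y_j)$ is at least $x_i/2$ if $x_i\le1/2$, and at least $(1-x_j)/2$ otherwise. An edge is the sum of two opposite arcs, so $\Lambda_\Gamma(\eta)\le2$ in both cases. Conversely, take one edge, or two opposite arcs, with $\mu$ uniform on $\{01,10\}$. Then $x=(1/2,1/2)$, $\val=1$ and $\bx=1/2$.

(b) By monotonicity, $\bx=F(x)$. Comparing term by term gives $\Lambda_\Gamma(\eta)\le K_\Gamma$, and single terms give the reverse inequality. For coverage, put $s=\sum_ax_a$. Then $\E_\mu[\varphi]\le\min\{1,s\}$, while $\Phi(x)\ge1-(1-s/r)^r\ge(1-(1-1/r)^r)\min\{1,s\}$. Equality holds when $\mu$ is uniform on the unit vectors.

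(c) Maximize $\sum_ew_e\E_{\mu_e}[\varphi_e]$ over local distributions whose common marginals $x$ lie in the base polytope. This is a linear program, and $F(x)\ge\OPT/K_\Gamma$. Lemma~\ref{lem:swap} then gives the required base. For hardness, apply the reduction to a single term. The set $S_\ell$ is a base of value close to $\E_\mu[\varphi]$ or larger, while Lemma~\ref{lem:sound} bounds every base by $\Phi(x)+\omega$ in the other case.

For an edge, let $s=|x_1+x_2-1|$ and $t=|x_1-x_2|$. Then $\E_\mu[\varphi]\le1-s$, so
\begin{equation}\label{eq:edge}
\Phi(x)=\tfrac12(1-s^2+t^2)\ge\tfrac12(1+s+t^2)\,\E_\mu[\varphi].
\end{equation}
Hence $K_\Gamma\le2$, with equality for the distribution in (a).
\end{proof}

\paragraph{Hardness without the conjecture.}
Building on the 2-to-2 games theorem \citep{kms}, \citet{bk} proved the following. For every $\zeta>0$ there is an $L$ for which it is NP-hard to distinguish games of value at most $\zeta$ from games in which some labeling satisfies all edges at a $1/2-\zeta$ fraction of the vertices of $V$.

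\begin{theorem}\label{thm:np}
For every $\epsilon>0$, under one transversal matroid, max-cut is NP-hard to approximate within $3/2-\epsilon$, and vertex coverage within $7/6-\epsilon$.
\end{the theorem>
\end{theorem}
\begin{proof}
Apply the reduction to these games, using one term with $\mu$ uniform on $\{01,10\}$ and $\eta=0$. If the game has value at most $\zeta$, Lemma~\ref{lem:sound} bounds the optimum by $1/2+\omega$ for max-cut and by $3/4+\omega$ for vertex coverage.

In the other case, consider $S_\ell$. The two input bits of a term are uniform. Their correlation is $-\rho^4$ if $\pi_{vu_1}(\ell(u_1))=\pi_{vu_2}(\ell(u_2))$, which has probability at least $1/2-\zeta$, and it is $0$ otherwise. So the two values are at least $1/2+(1/2-\zeta)\rho^4/2$ and $3/4+(1/2-\zeta)\rho^4/4$. These tend to $3/4$ and $7/8$.
\end{proof}

\paragraph{Partition matroids.}
The hard instances have many blocks, but the number of blocks alone does not explain the factor $2$. For a cardinality constraint, the relaxation can bound the variance of the load, and this leaves room for a small Gaussian step. We have not optimized the constant.

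\begin{theorem}\label{thm:part}
Weighted max-cut over the independent sets of any partition matroid has a randomized polynomial-time $(2-10^{-6})$-approximation.
\end{theorem}
\begin{proof}
Solve Eq.~\eqref{eq:sdp} with the additional valid constraints $Y\ge0$ entrywise and $\sum_{j\in B}Y_{ij}\le b_Bx_i$ for each part $B$ of capacity $b_B$ and each $i\in B$. Let $\val_e$ be the relaxed value of edge $e$, and let $H=\{i:1/4\le x_i\le3/4\}$.

By Eq.~\eqref{eq:edge}, every edge has $\Phi_e(x)\ge\val_e/2$. If an endpoint lies outside $H$, then $s+t>1/2$, so $s+t^2\ge1/4$ and $\Phi_e(x)\ge\frac58\val_e$. If both endpoints lie in $H$, then $s\le1/2$, so $\Phi_e(x)\ge3/8$.

We construct a second point for the edges inside $H$. Let $\theta=0.003$. Draw a centered Gaussian vector $G$ with covariance $\Sigma$, and clip each coordinate to $[-2,2]$ to get $\bar G$. The variances are at most $1/4$, so $\|\bar G_i-G_i\|_2\le0.002$. For a part $B$, put $B'=B\cap H$, and call $B$ \emph{tight} if $b_B-x(B')<2\theta|B'|$. For $i\in B'$, let $\xi_i=\bar G_i-\bar G(B')/|B'|$ if $B$ is tight, and $\xi_i=\bar G_i$ otherwise. Set $y=x+\theta\xi$ on $H$ and $y=0$ elsewhere. Then $y$ is always in the matroid polytope.

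For a tight part, the added constraints give
\[
\mathrm{Var}(G(B'))=\sum_{i,j\in B'}Y_{ij}-x(B')^2\le x(B')(b_B-x(B'))\le2\theta|B'|^2 .
\]
Hence $\|\xi_i-G_i\|_2\le\sqrt{2\theta}+0.004\le0.082$ for all $i\in H$. It follows that $\E[\xi_i\xi_j]\le\Sigma_{ij}+0.082+0.082^2\le\Sigma_{ij}+3/32$, and $\E\xi_i=0$ by symmetry. For an edge $e=ij$ inside $H$, we have $-2\Sigma_{ij}=\val_e-\Phi_e(x)$, and therefore
\[
\E\Phi_e(y)=\Phi_e(x)-2\theta^2\E[\xi_i\xi_j]\ge\big(1-\tfrac32\theta^2\big)\Phi_e(x)+\theta^2\val_e\ge\big(\tfrac12+\tfrac14\theta^2\big)\val_e .
\]
Apply Lemma~\ref{lem:swap} to $x$ with probability $5/6$, and to $y$ otherwise. The expected cut is at least $\min\{25/48,\ 1/2+\theta^2/24\}\cdot\val>\OPT/(2-10^{-6})$ whenever $\OPT>0$. The slack covers the numerical error in solving the relaxation.
\end{proof}

\section{Conclusion}

Assuming the UGC, this paper determines the best approximation ratio for every finite family of submodular terms under a matroid and a fixed number of knapsacks. For cuts and for all monotone families, one transversal matroid removes the entire advantage of semidefinite programming over pipage rounding. The thresholds for two or more unrestricted matroids are not settled here. It would also be interesting to find the exact threshold for max-cut under partition matroids, and to decide whether graphic matroids already force the factor $2$.

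\end{document}
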